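# Optimal Cross-Platform Verification of Continuous-Variable Systems with Linear Optics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two separated laboratories can compare their bosonic states by estimating the inner product. For $m$ modes, energy $E$ per mode, and accuracy $\varepsilon$, Haar measurements in Fock space achieve this with about $(E/\varepsilon)^{m/2}/\varepsilon$ copies, but they are hard to implement. We determine the cost of using standard optical measurements instead. For $m\ge2$, the optimal copy complexity of single-copy linear optics is $(E/\varepsilon)^{3m/4}/\varepsilon$, up to logarithmic factors per mode. Modewise homodyne detection attains this rate when a heterodyne pilot guides its phases. The matching lower bound allows all Gaussian measurements, arbitrary interferometers with photon counting, adaptivity between copies, and feed-forward from $O(m)$ detectors within each copy. For displaced parity, the optimal complexity is $(E/\varepsilon)^{m}/\varepsilon$. The advantage of Haar measurements is therefore unavoidable for these devices, and homodyne detection outperforms displaced parity.

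## I. Introduction

When a quantum device cannot be simulated classically, its output can still be compared with that of another device [1]. The underlying task is distributed inner product estimation (DIPE), in which two parties estimate $\operatorname{Tr}(\rho\sigma)$ by local measurements and classical communication. Anshu, Landau, and Liu determined its copy complexity in finite dimensions [2].

Wang [3] studied the continuous-variable version (CV-DIPE) under an energy constraint and gave three protocols. Their copy counts grow with $E/\varepsilon$ to the power $m/2$ for Haar measurements, $2m$ for displaced parity, and $3m$ for homodyne shadows. The first protocol needs nonlinear control of the truncated Fock space, while the others use standard hardware. Since all three counts are upper bounds, they leave open whether the difficult measurement is really better.

Tang *et al.* [4] gave a homodyne protocol with shared phases. Their Bernstein bound, optimized over the shots per setting, has exponent $3m/2$. Li *et al.* [5] treated self-reflective states. For unrestricted local operations, Ref. [6] announces a lower bound with exponent $m/2$. Limits of particular optical measurements are known for other tasks, including fidelity estimation with a known target [7] and learning Gaussian states [8]. Closest in spirit is Xu's comparison of parity and photon counting for estimating one coherence $|0\rangle\langle n|$ of a single mode [9]. None of these works determines the complexity of CV-DIPE with optical measurements.

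**Contributions.** We show that the optimal exponent is $3m/4$ for homodyne detection and for linear optics in general, and $m$ for displaced parity. The protocols combine a multilevel estimator with a rule that selects homodyne phases from heterodyne data. The lower bounds follow from one criterion, which counts the coherences with the vacuum that a measurement can detect at once.

**Organization.** Sec. II states the main theorem and introduces the multilevel estimator. Secs. III and IV give the two protocols, and Sec. V gives the lower bounds. Sec. VI compares the measurement classes, and Sec. VII concludes. Longer proofs appear in the Supplemental Material.

## II. CV-DIPE with Optical Measurements

### A. The task and the measurement classes

Let $\mathcal C_{m,E}$ be the set of $m$-mode states $\tau$ with $\operatorname{Tr}[\tau\sum_j(a_j^\dagger a_j+\tfrac12)]\le mE$. Alice holds $N$ copies of $\rho\in\mathcal C_{m,E}$, and Bob holds $N$ copies of $\sigma\in\mathcal C_{m,E}$. They must estimate $\operatorname{Tr}(\rho\sigma)$ within $\varepsilon$ with probability at least $2/3$. A median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

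Copies are measured one at a time. Each measurement may depend on shared randomness and on all earlier outcomes in both laboratories. We write
$$\kappa:=E/\varepsilon,$$
and $c,C$ denote positive absolute constants that may change from line to line. We consider three classes of measurements.

**Displaced parity.** The measurement has the two effects $(\mathbb 1\pm\Pi_\alpha)/2$, where $\Pi_\alpha$ is the total parity displaced by $\alpha\in\mathbb C^m$. The least sufficient $N$ is denoted $N_{\rm par}$.

**Gaussian measurements.** The copy and Gaussian ancillas undergo a Gaussian unitary followed by homodyne detection. The least sufficient $N$ is $N_{\rm Gauss}$.

**Linear-optical receivers.** A receiver appends finitely many vacuum modes to the copy and detects all modes in turn, each by photon counting or homodyne detection. Before each detection, it applies any passive interferometer and any displacements to the undetected modes. It has *$F$ feed-forward detectors* if these choices depend on earlier outcomes from the same copy only through the first $F$ detectors. The total number of detectors is unrestricted. The least sufficient $N$ is $N^F_{\rm lin}$.

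Receivers with $F=0$ can simulate displaced parity and every Gaussian measurement (Appx. D).

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for all $m\ge1$, $E\ge1$, $F\ge0$, and $0<\varepsilon\le\varepsilon_0$.*

*(a) Displaced parity satisfies*
$$\frac{(c\kappa)^m}{\varepsilon}\le N_{\rm par}\le\frac{(C\kappa)^m}{\varepsilon}(\log\kappa)^6 .$$

*(b) Linear-optical receivers satisfy*
$$N^F_{\rm lin}\ge\frac{(c\kappa)^{3m/4}}{\varepsilon}\,(C\log\kappa)^{-(m+F)/4}.$$

*(c) For $m\ge2$, modewise heterodyne and homodyne detection achieve*
$$N^F_{\rm lin}\le N_{\rm Gauss}\le\frac{(C\kappa)^{3m/4}}{\varepsilon}(\log\kappa)^{m/2+6}.$$

For fixed $m\ge2$ and $F$, the bounds match in $E$ and $\varepsilon$ jointly, up to powers of $\log\kappa$.

### B. Multilevel estimation on phase space shells

Both protocols express $\operatorname{Tr}(\rho\sigma)$ as the $L^2$ inner product of two phase space functions. The squared modulus of each function has total mass at most $1$ and second moment at most $4mE$. Set
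$$y_i:=2^{i+3}E,\qquad 0\le i\le I:=\lceil\log_2(1/\varepsilon)\rceil,\qquad \eta:=\frac{\varepsilon}{6(I+1)}. \tag{1}$$
The shell $S_0$ consists of the points with squared norm at most $my_0$. For $i\ge1$, the shell $S_i$ consists of those with squared norm in $(my_{i-1},my_i]$. Note that $y_i\le16\kappa$.

By Markov's inequality, each state has mass at most $2^{-i}$ on $S_i$ and at most $\varepsilon/2$ outside all shells. By Cauchy–Schwarz, omitting the outside causes a bias of at most $\varepsilon/2$. It therefore suffices to estimate each shell's contribution with root mean square error $\eta$. The sum of these estimates is then within $\varepsilon$ of $\operatorname{Tr}(\rho\sigma)$ with probability at least $8/9$.

A shell's contribution may be concentrated on rare settings or spread thinly over many. The first case calls for many settings and the second for many shots per setting. The next proposition handles both by combining thresholding with Giles's multilevel Monte Carlo method [10].

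**Proposition 2.** *Let a shared setting $\lambda$ be drawn from a known distribution. Given $\lambda$, suppose that each copy of $\rho$ yields a random vector $X$ in a real Hilbert space, with mean $a_\lambda$, and each copy of $\sigma$ yields a vector $Y$ with mean $b_\lambda$. Suppose that, for every $\lambda$, independent repetitions satisfy*
$$\mathbb E\langle X,X'\rangle^2\le\gamma^2,\qquad \mathbb E\langle Y,Y'\rangle^2\le\gamma^2,$$
*and that $\mathbb E_\lambda(\|a_\lambda\|^2+\|b_\lambda\|^2)\le\mu$, with $\gamma$ and $\mu$ known. Then $\mathbb E_\lambda\langle a_\lambda,b_\lambda\rangle$ can be estimated with root mean square error at most $\eta$ from at most*
$$C\,\frac{\gamma\mu}{\eta^2}\log^3\!\Big(2+\frac\gamma\eta\Big)$$
*copies per party.*

The estimator and the proof are given in Appx. A.

## III. CV-DIPE via Multilevel Displaced Parity

Let $f_\tau(\alpha)=\operatorname{Tr}(\tau\Pi_\alpha)$. The Wigner overlap identity and the moment bound in Appx. A of Ref. [3] read
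$$\operatorname{Tr}(\rho\sigma)=\Big(\frac4\pi\Big)^m\!\int f_\rho f_\sigma\,d\alpha,\qquad \Big(\frac4\pi\Big)^m\!\int|\alpha|^2f_\tau^2\,d\alpha\le mE .$$

For shell $i$, draw the setting $\alpha$ uniformly from $S_i\subset\mathbb C^m$. Let $X$ and $Y$ be the parity outcomes multiplied by $\sqrt{\gamma_i}$, where
$$\gamma_i:=(4/\pi)^m|S_i|\le(4my_i)^m/m!\le(4ey_i)^m .$$
Prop. 2 applies with $\mu_i=2^{1-i}=16E/y_i$, and
$$\gamma_i\mu_i/\varepsilon^2\le C^mE\,y_i^{m-1}/\varepsilon^2\le(C\kappa)^m/\varepsilon .$$
There are $O(\log\kappa)$ shells, $\varepsilon/\eta=O(\log\kappa)$, and $\log(2+\gamma_i/\eta)=O(m\log\kappa)$. Summing the costs proves the upper bound in Thm. 1(a).

## IV. CV-DIPE via Guided Homodyne Detection

**Homodyne representation.** For phases $\theta\in[0,\pi)^m$, let $x\in\mathbb R^m$ be the outcome of measuring the quadratures $\hat x_{\theta_j}=(a_je^{-i\theta_j}+a_j^\dagger e^{i\theta_j})/\sqrt2$. Put $\chi_\tau(\theta,\xi)=\mathbb E\,e^{i\xi\cdot x}$. As in Ref. [4], the Plancherel identity in signed polar coordinates gives
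$$\operatorname{Tr}(\rho\sigma)=\mathbb E_{\theta\sim\rm Unif}\int_{\mathbb R^m}w(\xi)\,\chi_\rho\overline{\chi_\sigma}\,d\xi,\qquad w(\xi):=2^{-m}\prod_j|\xi_j| . \tag{2}$$
The second moment of $|\chi_\tau|^2$ under this measure is
$$\sum_{\hat r}\|[\hat r,\tau]\|_2^2\le2\sum_{\hat r}\operatorname{Tr}(\tau\hat r^2)\le4mE,$$
where $\hat r$ ranges over the $2m$ canonical quadratures. Thus Sec. II B applies with shells $S_i\subset\mathbb R^m$.

Fix a shell and write $r=\sqrt{y_i}$. The shot noise at setting $\theta$ is governed by the *collision density*
$$c_\tau(\theta):=\int_{\mathbb R^m}|\chi_\tau(\theta,\xi)|^2e^{-|\xi|^2/(4r^2)}\,d\xi .$$
It can be very large at rare phases, such as the squeezing angles of a squeezed state. We locate these phases and sample them more often.

**The heterodyne pilot.** Heterodyne two copies of $\tau$, recording each mode's outcome $\beta$ as the vector $\sqrt2(\operatorname{Re}\beta,\operatorname{Im}\beta)$. Let $\zeta_j\in\mathbb R^2$ be the difference of the two vectors for mode $j$, divided by $\sqrt2$. This use of differences is reminiscent of Bell difference sampling [11].

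For an angle $\phi\in[0,\pi)$, let $e_\phi=(\cos\phi,\sin\phi)$, and let $[\phi]$ be $\phi$ rounded down to a multiple of $\pi/\lceil\pi r\rceil$. With $\bar\zeta:=\zeta\min\{1,r/|\zeta|\}$, define
$$k_\phi(\zeta):=(1+|\bar\zeta|)\,\mathbf 1\{|\bar\zeta\cdot e_{[\phi]}|\le2\},\qquad K_\tau(\theta):=\mathbb E\prod_{j=1}^mk_{\theta_j}(\zeta_j). \tag{3}$$
This weight favors the phases nearly perpendicular to the observed differences.

**Proposition 3.** *For every $\zeta$, the average of $k_\phi(\zeta)$ over $\phi\in[0,\pi)$ is at most $4$. For every $m$-mode state $\tau$ and every $\theta$,*
$$c_\tau(\theta)\le(C\log r)^mK_\tau(\theta).$$

Thus heterodyne data, despite their unit resolution, locate the phases at which homodyne outcomes concentrate on the finer scale $1/r$. This leads to the following protocol.

> **Algorithm 1: CV-DIPE via guided homodyne detection**
>
> **Input:** Copies of $\rho,\sigma\in\mathcal C_{m,E}$ and the accuracy $\varepsilon$.
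>
> For each shell $i=0,\dots,I$, with $r=\sqrt{y_i}$:
>
> 1. Each party heterodynes $J=\lceil8(1+r)^m\log(18(I+1)\lceil\pi r\rceil^m)\rceil$ pairs of copies and forms the empirical version $\hat K_\rho$ or $\hat K_\sigma$ of Eq. (3).
> 2. The parties define the probability density $q\propto1+\hat K_\rho+\hat K_\sigma$ relative to the uniform distribution on $[0,\pi)^m$.
> 3. They run the estimator of Prop. 2 with shared phases $\theta\sim q$. A homodyne outcome $x$ is mapped to the vector $\xi\mapsto q(\theta)^{-1/2}e^{i\xi\cdot x}$ in $L^2(S_i,w\,d\xi)$, regarded as a real Hilbert space. The parameters are $\mu_i=2^{1-i}$, $\gamma_i=C^my_i^{3m/4}(\log y_i)^{m/2}$, and $\eta$ from Eq. (1).
>
> **Return** the sum of the shell estimates.

**Proposition 4.** *Alg. 1 has error at most $\varepsilon$ with probability at least $2/3$. For $m\ge2$, its copy count obeys Thm. 1(c). For $m=1$, it uses at most $CE^{3/4}\varepsilon^{-2}(\log\kappa)^7$ copies per party.*

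Props. 3 and 4 are proved in Appx. B.

## V. Lower Bounds for Optical Measurements

**Hard states.** Let $\ell=\lfloor\kappa/1100\rfloor$, and let $P$ project onto the Fock states with between $1$ and $m\ell$ photons in total. Its rank $d=\binom{m\ell+m}{m}-1$ satisfies $\ell^m\le d\le\kappa^m$. Identify $z\in\mathbb R^d$ with the unnormalized vector $|z\rangle$ in the range of $P$ that has these Fock amplitudes. Set
$$v:=16\varepsilon/d,\qquad u:=64v,\qquad B:=|0\rangle\langle0|+uP,\qquad Z(z):=2+ud+|z|^2 .$$
For $s\in\{-1,0,1\}$, define the state
$$\rho_{z,s}:=\frac{B+|0\rangle\langle0|+s\big(|0\rangle\langle z|+|z\rangle\langle0|\big)+|z\rangle\langle z|}{Z(z)} . \tag{4}$$
We draw $z\sim\mathcal N(0,v\mathbb 1)$ and give $\rho_{z,1}$ to Alice and $\rho_{z,\pm1}$ to Bob. An accurate estimate of the inner product reveals Bob's sign, which appears only in the coherence between the vacuum and $|z\rangle$.

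**Visibility.** For a measurement with POVM density $M_\omega$, define
$$V(M):=\int\frac{\|PM_\omega|0\rangle\|^2}{\operatorname{Tr}(M_\omega B)}\,d\omega .$$
This is the effective number of the $d$ coherences that $M$ detects.

**Proposition 5.** *Suppose that every allowed measurement has $V(M)\le V$. Suppose also that either $V\ge\sqrt d$, or $V=2$ and all allowed measurements have two outcomes. Then every adaptive protocol for CV-DIPE needs*
$$N\ge\frac{c\,d}{\varepsilon\sqrt V}.$$

The proof is in Appx. C. It bounds the testing advantage by the information acquired about $z$, a strategy used for classical inference by Acharya *et al.* [12]. Lee and Wadhwa [13] used Gaussian priors to control adaptive quantum measurements. In our setting the likelihood is quadratic in $z$, and the main step is to show that the posterior nevertheless stays strongly log-concave.

**Proposition 6.** *Every linear-optical receiver with $F$ feed-forward detectors satisfies*
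$$V(M)\le\kappa^{m/2}(C\log\kappa)^{(m+F)/2}.$$

The proof is in Appx. D. Its idea is that a receiver detects coherence between the vacuum and a coherent state only when it can confuse the two. The confusable amplitudes lie near $m$-dimensional surfaces in the $2m$-dimensional phase space, so they occupy about $\sqrt d$ of the $d$ available cells.

These propositions give the lower bounds in Thm. 1. A two-outcome measurement has $\|PM_\omega|0\rangle\|^2\le\langle0|M_\omega|0\rangle$, so $V(M)\le2$, and Prop. 5 gives part (a). The bound in Prop. 6 is at least $\sqrt d$, so Prop. 5 also gives part (b).

## VI. Comparison of CV-DIPE Measurements

| Measurement | Previous upper bound | Visibility bound | Optimal complexity |
|---|---|---|---|
| Displaced parity | $\kappa^{2m}/\varepsilon^2$ [3] | $2$ | $\kappa^m/\varepsilon$ |
| Gaussian or linear-optical | $\kappa^{3m/2}/\varepsilon^2$ [4] | $\sqrt d$ | $\kappa^{3m/4}/\varepsilon$ |
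| Unrestricted | $\kappa^{m/2}/\varepsilon$ [3] | $d$ | $\kappa^{m/2}/\varepsilon$ [3, 6] |

**Table I. Copies per party** for fixed $m\ge2$ and $F$, omitting logarithmic factors. The optimal complexities in the first two rows are given by Thm. 1.

**Haar measurements have a provable advantage.** The truncation argument of Ref. [3] applies unchanged to a cutoff on the total photon number. For $m\ge2$, the Haar protocol then uses $(C\kappa)^{m/2}/\varepsilon$ copies. Any protocol using Gaussian measurements or receivers with $F=0$ needs more by a factor of at least $(c\kappa/\log\kappa)^{m/4}$. This factor is exponential in $m$ once $\kappa$ exceeds an absolute constant. Closing the gap by feed-forward would require $F\ge(1-o(1))\,m\log\kappa/\log\log\kappa$ as $\kappa\to\infty$.

**The simplest optical measurement is already optimal.** Alg. 1 never interferes two signal modes and never counts photons. Global interferometers and photon-number-resolving detectors cannot improve its exponent. Displaced parity has a strictly larger exponent, which reverses the ordering suggested by the upper bounds of Ref. [3].

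## VII. Conclusions

We have determined the worst-case copy complexity of energy-constrained CV-DIPE for displaced parity and, when $m\ge2$, for Gaussian and linear-optical measurements. Up to logarithmic factors per mode, guided homodyne detection is optimal among these measurements, and all of them fall short of the Haar rate.

For one mode, our linear-optical bounds do not match in $\varepsilon$. The lower bound also does not cover interference between copies, squeezing combined with photon counting, or continuous feedback within a pulse, as in adaptive phase measurement [14]. It remains open whether one of these resources gives a practical protocol at the Haar rate.

---

# Supplemental Material

## Appendix A: Proof of Prop. 2

Write $h=\langle a_\lambda,b_\lambda\rangle$ and $H=\|a_\lambda\|^2+\|b_\lambda\|^2$. The second moment operator $\Gamma_X=\mathbb E[X\otimes X]$ satisfies $\|\Gamma_X\|_2^2=\mathbb E\langle X,X'\rangle^2\le\gamma^2$. It dominates both $a_\lambda\otimes a_\lambda$ and the covariance $\Sigma_X$. The same holds for $Y$, so $|h|\le H/2\le\gamma$.

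We may therefore assume $\mu\le2\gamma$. We may also assume $\mu>2\eta$, since otherwise the estimate $0$ suffices. Put $M=\gamma\mu/\eta^2$, choose an integer $\Lambda$ with $100M\le2^\Lambda<200M$, and set $k=\lceil8\log(800\gamma^2/\eta^2)\rceil$.

**One level.** Fix $\lambda$ and $0\le l\le\Lambda$. Let $n=2^l$ and $t=\gamma/n$. The inner product of the two empirical means from $n$ copies each has mean $h$ and variance
$$\frac{\langle b_\lambda,\Sigma_Xb_\lambda\rangle+\langle a_\lambda,\Sigma_Ya_\lambda\rangle}{n}+\frac{\operatorname{Tr}(\Sigma_X\Sigma_Y)}{n^2}\le Ht+t^2 .$$
Let $\hat h$ be the median of $k$ independent repetitions. The Chebyshev and Hoeffding inequalities give
$$|\hat h-h|\le2\sqrt{Ht+t^2} \tag{A1}$$
except with probability $e^{-k/8}$. Define $G_l=0$ if $|\hat h|\le4t$. Otherwise let $G_l$ be $\hat h$ clipped to $[-\gamma,\gamma]$.

Eq. (A1) implies $|G_l-h|\le7\sqrt{Ht}$, as three cases show.

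- If $H\le t$, then $|\hat h|\le(\tfrac12+2\sqrt2)t<4t$. Hence $G_l=0$, and $|h|\le H/2\le\sqrt{Ht}$.
- If $H>t$ and $|\hat h|\le4t$, then $G_l=0$, and $|h|\le4t+2\sqrt{2Ht}\le7\sqrt{Ht}$.
- If $H>t$ and $|\hat h|>4t$, then $|G_l-h|\le|\hat h-h|\le2\sqrt{2Ht}$.

Since $4\gamma^2e^{-k/8}\le\eta^2/200\le\mu t$, averaging over $\lambda$ gives
$$\mathbb E(G_l-h)^2\le49\mu t+4\gamma^2e^{-k/8}\le50\,\gamma\mu\,2^{-l}. \tag{A2}$$

**Combining the levels.** Put $G_{-1}=0$. When $G_l$ and $G_{l-1}$ are computed at the same setting, Eq. (A2) and $\mathbb Eh^2\le\gamma\mu$ give
$$\mathbb E(G_l-G_{l-1})^2\le300\,\gamma\mu\,2^{-l}.$$
For each $l$, average $G_l-G_{l-1}$ over $\lceil600(\Lambda+1)M2^{-l}\rceil$ fresh independent settings. Output the sum of these averages.

The output has variance at most $\eta^2/2$. Its mean is $\mathbb EG_\Lambda$, so its squared bias is at most $\eta^2/2$ by Eq. (A2). It uses $O(k\Lambda^2M)$ copies per party. Finally, $M\le2\gamma^2/\eta^2$, so both $k$ and $\Lambda$ are $O(\log(2+\gamma/\eta))$. ∎

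## Appendix B: CV-DIPE via Guided Homodyne Detection

### 1. Proof of Prop. 3

Since $|\bar\zeta|\le r$ and $|e_\phi-e_{[\phi]}|\le1/r$,
$$(1+|\bar\zeta|)\,\mathbf 1\{|\zeta\cdot e_\phi|\le1\}\le k_\phi(\zeta)\le(1+|\bar\zeta|)\,\mathbf 1\{|\bar\zeta\cdot e_\phi|\le3\}. \tag{B1}$$
The last indicator equals one on a fraction at most $\min\{1,3/|\bar\zeta|\}$ of the angles. This proves the first claim.

For the second claim, we prove the one-mode operator inequality
$$r\,e^{-2r^2\hat x^2}\le C\log r\int_{|x|\le1}\int_{\mathbb R}\big(1+\min\{|p|,r\}\big)\,|x,p\rangle\langle x,p|\,\frac{dp\,dx}{2\pi}. \tag{B2}$$
Here $|x,p\rangle$ is the coherent state with amplitude $(x+ip)/\sqrt2$, and $r^2\ge8$.

Take a wave function $\psi$, fix $|x|\le1$, and put $f(t)=\pi^{-1/4}e^{-(t-x)^2/2}\psi(t)$. Its unitary Fourier transform satisfies $|\hat f(p)|^2=|\langle x,p|\psi\rangle|^2/(2\pi)$. Since $(t-x)^2\le2t^2+2$,
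$$e^{-2r^2t^2}|\psi(t)|^2\le Ce^{-r^2t^2}|f(t)|^2 .$$
Split $f=f_1+f_2$ into the frequencies $|p|\le r$ and $|p|>r$. Then
$$r\int e^{-r^2t^2}|f|^2dt\le2\sqrt\pi\,\|f_1\|_\infty^2+2r\|f_2\|_2^2 .$$
Cauchy–Schwarz gives
$$\|f_1\|_\infty^2\le\frac1{2\pi}\int_{|p|\le r}\frac{dp}{1+|p|}\int_{|p|\le r}(1+|p|)|\hat f|^2dp ,$$
and Plancherel gives $\|f_2\|_2^2=\int_{|p|>r}|\hat f|^2dp$. Combining these bounds and averaging over $x\in[-1,1]$ proves Eq. (B2).

Now let $x,x'$ be independent homodyne outcomes at setting $\theta$. Let $\tau_-$ be the state of the difference modes $(a_j-a_j')/\sqrt2$ in $\tau\otimes\tau$. Gaussian integration gives
$$c_\tau(\theta)=\mathbb E\prod_j2\sqrt\pi\,r\,e^{-r^2(x_j-x_j')^2}=\operatorname{Tr}\Big[\tau_-\bigotimes_j2\sqrt\pi\,r\,e^{-2r^2\hat x_{\theta_j}^2}\Big].$$
Apply Eq. (B2), rotated by $\theta_j$, to each factor. Tensor products preserve inequalities between positive operators, so this step is valid for entangled $\tau_-$.

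Heterodyne detection is covariant under beam splitters, so $(\zeta_j)_j$ is distributed as the heterodyne outcome of $\tau_-$. The left inequality in Eq. (B1) then gives $c_\tau\le(C\log r)^mK_\tau$. ∎

### 2. Proof of Prop. 4

The functions $K_\tau$ and $\hat K_\tau$ are constant on each of $\lceil\pi r\rceil^m$ grid cells, and each pilot term lies in $[0,(1+r)^m]$. If $K_\tau(\theta)\ge1$, the multiplicative Chernoff bound gives
$$\mathbb P\big[\hat K_\tau(\theta)<K_\tau(\theta)/2\big]\le e^{-J/(8(1+r)^m)} .$$
By a union bound, with probability at least $8/9$ we have $K_\tau\le1+2\hat K_\tau$ at every $\theta$, for both states and all shells. Condition on pilot data with this property.

Write $q=(1+\hat K_\rho+\hat K_\sigma)/Q$. Prop. 3 gives $Q\le1+2\cdot4^m$. Since $Qq\ge1$, it also gives
$$c_\tau\le(C\log r)^m\,2Qq\le(C\log r)^m\,2Q^2q^2 .$$

On $S_i$, the inequality of arithmetic and geometric means gives $w\le y_i^{m/2}$. Moreover, $|S_i|\le(2\pi ey_i)^{m/2}$, and any $\xi,\xi'\in S_i$ satisfy $|\xi-\xi'|^2\le4mr^2$. Alice's vectors therefore obey
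$$\begin{aligned}\mathbb E\langle X,X'\rangle^2&\le q(\theta)^{-2}\iint_{S_i\times S_i}w(\xi)w(\xi')\,|\chi_\rho(\theta,\xi-\xi')|^2\,d\xi\,d\xi'\\&\le q(\theta)^{-2}\,y_i^m\,|S_i|\,e^m\,c_\rho(\theta)\le\gamma_i^2,\end{aligned}$$
provided the constant in $\gamma_i$ is large enough. The same holds for Bob.

Averaging over $\theta\sim q$ cancels the factors $q^{-1/2}$. Hence $\mathbb E\langle a_\theta,b_\theta\rangle$ is the contribution of $S_i$ to Eq. (2), and $\mathbb E(\|a_\theta\|^2+\|b_\theta\|^2)\le\mu_i$. Prop. 2 and Sec. II B now bound the total failure probability by $2/9$.

As in Sec. III, the copy count is at most
$$C^m(\log\kappa)^{m/2+6}\max_i\frac{E\,y_i^{3m/4-1}}{\varepsilon^2},$$
which also covers the pilots. For $m\ge2$, the maximum is attained at $y_I\le16\kappa$. For $m=1$, it is attained at $y_0=8E$. ∎

## Appendix C: Proof of Prop. 5

We use two standard facts about a probability density $\pi\propto e^{-\Phi}$ on $\mathbb R^d$ with $\nabla^2\Phi\ge\mathbb 1/(2v)$. They are the Brascamp–Lieb inequality [15] and Talagrand's transport inequality for strongly log-concave measures [16]:
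$$\operatorname{Cov}(\pi)\le2v\mathbb 1,\qquad W_2^2(\pi',\pi)\le4v\,\mathrm{KL}(\pi'\|\pi)\quad\text{for all }\pi'. \tag{C1}$$
Here $W_2$ is the quadratic Wasserstein distance. We take $\varepsilon_0$ small enough that $d\ge80000$ and $ud=1024\varepsilon\le1$.

### 1. Reduction to sign testing

Put $y=|z|^2$. By Chebyshev's inequality, $|y-16\varepsilon|\le0.8\varepsilon$ with probability at least $1-800/d\ge0.99$. For such $z$, the mean photon number of $\rho_{z,s}$ is at most
$$m\ell(ud+y)/2\le mE/2\le m(E-\tfrac12),$$
so $\rho_{z,s}\in\mathcal C_{m,E}$. For $s=\pm1$, direct calculation gives
$$\operatorname{Tr}(\rho_{z,1}\rho_{z,s})=g(y)+\frac{2sy}{Z^2},\qquad g(y):=\frac{4+u^2d+2uy+y^2}{(2+ud+y)^2}.$$
For $0\le y\le1$ we have $2\le Z\le4$ and $0\le g\le1$, so $|g'|=|2(u+y)/Z^2-2g/Z|\le1$. Hence
$$s\big[\operatorname{Tr}(\rho_{z,1}\rho_{z,s})-g(16\varepsilon)\big]\ge y/8-0.8\varepsilon>\varepsilon .$$

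For $s=\pm1$, let $\mathbb P_s$ be the joint law of $z$ and the outcomes when Bob has sign $s$. Comparing a correct estimate with $g(16\varepsilon)$ identifies $s$ with probability at least $0.66$. The two outcome laws are then at total variation distance at least $0.32$.

Let $\mathbb P_0$ be the law when *both* parties hold $\rho_{z,0}$. Put $T=2N$ and suppose that
$$Tv\sqrt V\le10^{-3}. \tag{C2}$$
We show that the outcome law under each $\mathbb P_{\pm1}$ is within $0.1$ of that under $\mathbb P_0$. This is a contradiction, and the failure of Eq. (C2) is the claimed bound.

Fix $s=\pm1$ and fix the protocol's random seed. The party and the measurement at each step are then functions of the history of outcomes.

### 2. The posteriors stay log-concave

All the states are supported on the range of $B$, so we compress each measurement to that finite-dimensional space. Write $n_\omega=\operatorname{Tr}(M_\omega B)$ and discard the outcomes with $n_\omega=0$. The outcome density for $\rho_{z,s'}$ is $L_{\omega,s'}(z)/Z(z)$, where
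$$L_{\omega,s'}(z)=n_\omega+\langle0|M_\omega|0\rangle+2s'\operatorname{Re}\langle0|M_\omega|z\rangle+\langle z|M_\omega|z\rangle\ge n_\omega .$$
Let $A_\omega=\operatorname{Re}(PM_\omega P)/n_\omega$, with the real part taken entrywise in the Fock basis. Then $0\le A_\omega\le\mathbb 1/u$, and
$$\nabla^2\log L_{\omega,s'}\le\frac{\nabla^2L_{\omega,s'}}{L_{\omega,s'}}\le2A_\omega,\qquad \nabla^2\log Z\ge-\frac{4|z|^2}{Z^2}\mathbb 1\ge-\tfrac12\mathbb 1 .$$

Call a history *good* if the sum of its matrices $A_\omega$ has operator norm at most $1/(8v)$. After a good history, the negative log posterior density of $z$ has Hessian at least
$$\Big(\frac1v-\frac1{4v}-\frac T2\Big)\mathbb 1\ge\frac{\mathbb 1}{2v}.$$
So Eq. (C1) holds for both posteriors, $\pi_0$ under $\mathbb P_0$ and $\pi_s$ under $\mathbb P_s$. Moreover, $\pi_0$ is even, so
$$\mathbb E_{\pi_0}[zz^{\mathsf T}]\le2v\mathbb 1 . \tag{C3}$$

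Modify the protocol so that it halts when the history ceases to be good. Before halting, Eq. (C3) bounds the density of the next outcome under $\mathbb P_0$ by
$$\tfrac12\big(n_\omega+\langle0|M_\omega|0\rangle+2v\operatorname{Tr}(PM_\omega)\big)\le n_\omega .$$
The next matrix $A$ therefore has conditional mean at most $\mathbb 1$. We bound the halting probability under $\mathbb P_0$ in each case of the proposition.

*Two outcomes.* Here $\|A_\omega\|\le1/n_\omega$, so $\mathbb E_0\|A\|\le2$ at each step. By Markov's inequality, the halting probability is at most $16Tv\le0.016$.

*The case $V\ge\sqrt d$.* We use the Ahlswede–Winter argument [17] with $\lambda=(u/4)\log d$. Convexity gives $e^{\lambda A}\le\mathbb 1+ud^{1/4}A$. Applying the Golden–Thompson inequality at each step, and then Eq. (C2), gives
$$\mathbb E_0\operatorname{Tr}e^{\lambda\sum A}\le d\,(1+ud^{1/4})^T\le ed .$$
The halting probability is thus at most $ed\,e^{-\lambda/(8v)}=e/d\le0.016$.

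### 3. The posteriors stay close

Consider a step at which the measured copy has sign $s'=\pm1$ under $\mathbb P_s$. For fixed $z$, bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}\Big(\frac{L_{\cdot,0}}Z\,\Big\|\,\frac{L_{\cdot,s'}}Z\Big)\le2\int\frac{|\langle0|M_\omega|z\rangle|^2}{n_\omega}\,d\omega .$$
By Eq. (C3), the average of the right side over $\pi_0$ is at most $4vV$.

By the chain rule, the joint laws of $z$ and the history therefore have relative entropy at most $4vVT$ at every step. Applying the chain rule with the history first gives
$$\mathbb E_0\,\mathrm{KL}(\pi_0\|\pi_s)\le4vVT . \tag{C4}$$

### 4. The outcome laws stay close

Write $\mathsf h(p,p')=1-\int\sqrt{pp'}$, and let $p_z=L_{\cdot,s'}(z)/Z(z)$. The vector-valued function
$$\Psi_z(\omega)=\Big(\sqrt{n_\omega},\;M_\omega^{1/2}\big(|0\rangle+s'|z\rangle\big)\Big)$$
satisfies $|\Psi_z(\omega)|^2=L_{\omega,s'}(z)$. In $L^2$, it satisfies $\|\Psi_z\|^2=Z(z)\ge2$ and $\|\Psi_z-\Psi_{z'}\|=|z-z'|$. Normalization is $2^{-1/2}$-Lipschitz on vectors of norm at least $\sqrt2$, so
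$$\mathsf h(p_z,p_{z'})\le|z-z'|^2/4 . \tag{C5}$$

Given the history, the next outcome has density $\int p_z\,d\pi_s$ under $\mathbb P_s$. Under $\mathbb P_0$ it has density $\int p_z\,d\pi_0$ with the *same* $p_z$, because $\pi_0$ is even and $(L_{\omega,s'}-L_{\omega,0})/Z$ is odd.

Let $\mathsf h_t$ be the value of $\mathsf h$ for these two densities at step $t$, with $\mathsf h_t=0$ after halting. Joint convexity of $\mathsf h$, Eq. (C5), and Eq. (C1) give
$$\mathsf h_t\le\tfrac14W_2^2(\pi_0,\pi_s)\le v\,\mathrm{KL}(\pi_0\|\pi_s).$$
By Eqs. (C4) and (C2), $\mathbb E_0\sum_t\mathsf h_t\le4T^2v^2V\le4\times10^{-6}$.

The value $\mathsf h_t$ is determined before step $t$. We may therefore also halt before any step that would make $\sum_t\mathsf h_t$ exceed $1/800$. This happens with $\mathbb P_0$-probability at most $0.0032$.

For the resulting protocol, the affinity $\int\sqrt{pp'}$ of the two outcome laws is at least $1-1/800$. Indeed, backward induction shows that a continuation with remaining budget $b$ has affinity at least $(1-\mathsf h_t)(1-b+\mathsf h_t)\ge1-b$. The total variation distance is thus at most $\sqrt{2/800}=0.05$.

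The modified and original protocols agree unless a halt occurs. Every event $\mathcal A$ of the original protocol therefore satisfies
$$\mathbb P_0(\mathcal A)-\mathbb P_s(\mathcal A)\le0.016+0.0032+0.05<0.1 .$$
This is the required contradiction. ∎

## Appendix D: Linear-Optical Receivers

### 1. Gaussian measurements are receivers

A Gaussian measurement reads commuting observables $Y_j=(U_ja+\text{h.c.})/\sqrt2+Z_j$. Here $U_j$ is row $j$ of a matrix $U$, $a=(a_1,\dots,a_m)^{\mathsf T}$, and $Z_j$ acts on the ancillas. After an affine change of outcomes and removal of constant components, $Y$ is centered with covariance $\mathbb 1/2$ on vacuum input. Then
$$\tfrac12\delta_{jk}=\langle Y_jY_k\rangle=\tfrac12(UU^\dagger)_{jk}+\langle Z_jZ_k\rangle .$$
The last matrix is positive semidefinite, so $U$ is a contraction and hence a block of a unitary.

The corresponding interferometer, followed by homodyne detection, has outcome law $\mathcal N(\sqrt2\operatorname{Re}U\beta,\mathbb 1/2)$ on each coherent state $|\beta\rangle$. So does $Y$. Coherent state statistics determine a POVM, so the two measurements coincide.

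### 2. Response to coherent states

Send $|\beta\rangle$ into a receiver. For every history, the undetected modes remain in a product coherent state, and detector $j$ receives an amplitude $\alpha_j+U_j\beta$. The coefficients depend only on earlier outcomes among the first $F$. Because all modes are detected, $\sum_jU_j^\dagger U_j=\mathbb 1$ along every history.

Absorb homodyne phases into the coefficients. Put $b_j(\beta)=|\alpha_j+U_j\beta|$ for a photon counter and $b_j(\beta)=\operatorname{Re}(\alpha_j+U_j\beta)$ for a homodyne detector. The conditional outcome law is $\mathrm{Poisson}(b_j^2)$ or $\mathcal N(\sqrt2b_j,\tfrac12)$, respectively. Define
$$\Delta_j=b_j(\beta)-b_j(0),\qquad S(\beta,\omega)=\sum_j\Delta_j^2 .$$
For either detector type, the conditional laws for the inputs $\beta$ and $0$ have affinity $e^{-\Delta_j^2/2}$. Let $p_\beta(\omega)$ be the density of the full record. Integrating out the detectors in reverse order gives
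$$\int\sqrt{p_\beta p_0}\;e^{S/2}\,d\omega=1 . \tag{D1}$$

**Lemma 7.** *For every record $\omega$ and all $R,K>0$, the set $G_\omega=\{\beta\in\mathbb C^m:|\beta|\le R,\ S(\beta,\omega)\le K\}$ has volume at most $(e^3\pi^2R\sqrt K/m)^m$.*

*Proof.* Discard the zero rows $U_j$. Choose a set $J$ of $m$ detectors with probability $|\det U_J|^2$. By the Cauchy–Binet formula, these probabilities sum to one, and $j\in J$ with probability $|U_j|^2$. For $\beta\in G_\omega$, Jensen's inequality gives
$$\mathbb E_J\exp\Big[-\sum_{j\in J}\Big(\frac mK\frac{\Delta_j^2}{|U_j|^2}+\frac m{R^2}\frac{|U_j\beta|^2}{|U_j|^2}\Big)\Big]\ge e^{-2m}. \tag{D2}$$

Integrate the left side over all $\beta\in\mathbb C^m$. For each $J$, use the coordinates $\beta'_j=U_j\beta/|U_j|$ with $j\in J$. The Jacobian factor is $\prod_{j\in J}|U_j|^2/|\det U_J|^2$. Its expectation is at most $(\sum_j|U_j|^2)^m/m!=m^m/m!\le e^m$.

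The integrand now factorizes. As a function of $\beta'_j\in\mathbb C$, the quantity $\Delta_j/|U_j|$ has unit gradient almost everywhere, and its level sets are circles or lines. Such a curve has length at most $2\pi t$ inside any disc of radius $t$. The integral of $e^{-m|\beta'_j|^2/R^2}$ along it is therefore at most $\pi^{3/2}R/\sqrt m$.

By the coarea formula, each factor is at most
$$\sqrt{\pi K/m}\cdot\pi^{3/2}R/\sqrt m=\pi^2R\sqrt K/m .$$
Comparison with Eq. (D2) proves the lemma. ∎

### 3. Proof of Prop. 6

Take $R^2=2m(\ell+1)$ and $K=4m\log\kappa$.

**Expansion in coherent states.** The operator $Q_R=\pi^{-m}\int_{|\beta|\le R}|\beta\rangle\langle\beta|\,d\beta$ is diagonal in the Fock basis. Its eigenvalue at total photon number $n$ is the probability that a Gamma variable of shape $n+m$ and unit scale is at most $R^2$. By Markov's inequality, this is at least $1/2$ on the range of $P$.

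Let $\varphi_\omega=PM_\omega|0\rangle$. Then
$$\|\varphi_\omega\|\le2\|PQ_RM_\omega|0\rangle\|=2\Big\|\pi^{-m}\int_{|\beta|\le R}P|\beta\rangle\,\langle\beta|M_\omega|0\rangle\,d\beta\Big\| .$$
For continuous outcomes, matrix elements of $M_\omega$ denote densities of the corresponding complex measures. They satisfy $|\langle\beta|M_\omega|0\rangle|^2\le p_\beta p_0$ almost everywhere.

Split the ball into $G_\omega$ and its complement. On $G_\omega$, use the fact that $f\mapsto\pi^{-m}\int f(\beta)|\beta\rangle\,d\beta$ is a contraction from $L^2(\pi^{-m}d\beta)$. On the complement, use the triangle inequality. This gives $\|\varphi_\omega\|\le4\max\{\sqrt{p_0X_\omega},Y_\omega\}$, where
$$X_\omega=\pi^{-m}\int_{G_\omega}p_\beta\,d\beta,\qquad Y_\omega=\pi^{-m}\int_{|\beta|\le R,\ S>K}\sqrt{p_\beta p_0}\,d\beta .$$
Since $\|\varphi_\omega\|^2\le p_0\operatorname{Tr}(PM_\omega)$ and $n_\omega=p_0+u\operatorname{Tr}(PM_\omega)$, we also have $\|\varphi_\omega\|/n_\omega\le1/(2\sqrt u)$. Therefore
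$$V(M)\le16\int X_\omega\,d\omega+\frac2{\sqrt u}\int Y_\omega\,d\omega . \tag{D3}$$

**Distinguishable amplitudes.** By Eq. (D1),
$$\int Y_\omega\,d\omega\le e^{-K/2}R^{2m}/m!\le\kappa^{-m}.$$
Since $1/u\le\kappa^{m+1}$, the second term of Eq. (D3) is at most $2$.

**Confusable amplitudes.** Put $t=m/K=1/(4\log\kappa)\le1$. Let $f_b$ denote either $\mathrm{Poisson}(b^2)$ or $\mathcal N(\sqrt2b,\tfrac12)$. Both families have Fisher information $4$, so $\|\partial_bf_b\|_1\le2$.

For any $b_0$, the supremum over $b$ of $f_be^{-t(b-b_0)^2}$ is at most its value at $b_0$ plus the integral of its absolute derivative in $b$. Hence
$$\Big\|\sup_bf_b\,e^{-t(b-b_0)^2}\Big\|_1\le1+\int\big(2+2t|b-b_0|\big)e^{-t(b-b_0)^2}db\le\frac7{\sqrt t}. \tag{D4}$$

The set $G_\omega$ depends only on the first $F$ outcomes, so the other outcomes integrate to one in $\int X_\omega\,d\omega$. On $G_\omega$ we have $1\le e^m\prod_{j\le F}e^{-t\Delta_j^2}$. Insert this factor, and bound each of the first $F$ weighted conditional densities by its envelope in Eq. (D4), with $b_0=b_j(0)$.

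The envelopes do not depend on $\beta$. We may therefore integrate over $\beta$ using Lemma 7, and then over the $F$ outcomes in reverse order:
$$\int X_\omega\,d\omega\le e^m\Big(\frac{e^3\pi R\sqrt K}{m}\Big)^m\big(14\sqrt{\log\kappa}\big)^F .$$
Finally, $R\sqrt K/m=\sqrt{8(\ell+1)\log\kappa}\le\sqrt{\kappa\log\kappa}$. Substitution into Eq. (D3) proves Prop. 6. ∎
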